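\documentclass[pre,aps,notitlepage]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Erasing the discrete relaxation modes of a Metropolis walk with time-dependent jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Metropolis random walk relaxes through discrete eigenmodes, which describe diffusion and barrier crossing, and through a continuum produced by rejected moves. We prove that the discrete modes can all be removed from the asymptotic rate by letting the symmetric jump distribution depend deterministically on time. The target lives on a bounded connected open set or on the whole space, has an exponential moment, and obeys a weak H\"older condition. Changing the jump distribution on a set of times of density zero then brings the $L^2$ convergence factor $\Lambda$ down to at most the essential norm of the Master operator. As a consequence, the best factor over all time-dependent jump distributions is exactly $1/2$ for every H\"older potential in a connected box with $C^1$ boundary, and for every regular superlinear confining potential. This holds in any dimension, for any barrier height, and with arbitrarily short jumps. The result is asymptotic: the protocol depends on the target, and a slow initial transient cannot in general be avoided.
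\end{abstract}
\maketitle

\section{Introduction}

The Metropolis algorithm samples a probability density by attempting random jumps and rejecting some of them \cite{Metropolis}. Every symmetric jump distribution preserves the target, so the user is free to choose the one that converges fastest. Much is known about this choice when the same distribution is used at every step, from high-dimensional scaling limits \cite{RGG}, small-step spectral analysis \cite{DLM} and isoperimetric bounds \cite{ALPW}. The error then decays as $\Lambda^n$ after $n$ steps. The factor $\Lambda$ is close to one if the jumps are short, if the dimension is large, or if the walker must cross a high barrier. Drawing the step size afresh at each iteration (see e.g.\ \cite{GLR}) stays within this setting, since it amounts to using one averaged jump distribution.

Chepelianskii, Majumdar, Schawe and Trizac \cite{MC2022,Box} distinguished two contributions to $\Lambda$: a set of discrete relaxation modes, and a ``singular continuum'' formed by the values of the rejection probability $R(x)$. Their exact solution for a flat one-dimensional box \cite{Box} shows how modes detach from the continuum as the jumps get shorter. They also observed that rejections at the walls force $\Lambda\ge1/2$, and that a flat jump distribution whose range equals the length of the box reaches this value. For a harmonic well with flat jumps, the numerical optimum is instead $\Lambda\simeq0.62$ \cite{MC2022}. Patr\'on, Chepelianskii, Prados and Trizac \cite{Patron} went on to optimize the whole shape of the jump distribution, by analogy with shortcuts to equilibrium. They found a competition between diffusion, rejection and a family of oscillating modes.

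Here we ask for the best $\Lambda$ when the jump distribution follows a schedule fixed in advance. Each step is still an ordinary Metropolis step obeying detailed balance, with no auxiliary variable and no feedback from the walker. We find that this problem can be solved exactly. Under mild assumptions on the target, the discrete modes drop out and only the essential spectrum remains. For smooth boxes and regular confining potentials, the optimum is $\Lambda=1/2$. The value found in \cite{Box} for the flat interval is thus the optimum for all these targets, in every dimension.

Two earlier ideas are close to ours. In the strong Mpemba effect, an initial state or a preparation protocol is tuned so that the overlap with the slowest mode vanishes \cite{Klich,Gal}. This helps the chosen initial state, whereas we need to treat all initial states at once. For that purpose we borrow a mechanism from the theory of Lyapunov exponents, due to Ma\~n\'e, Bochi and Viana \cite{BV} and applied to the lower spectral radius by Bochi and Morris \cite{BM}: exchanging two directions in the middle of a long product averages their exponents. In those works the exchange comes from perturbing the matrices. We cannot perturb the Metropolis operators, and our main task is to produce the exchange within this family. Spatially periodic modes, of the kind observed in \cite{Patron}, provide it.

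Section~\ref{sec:setup} defines the dynamics and states the results. In section~\ref{sec:sign} we show that the autocorrelation of any observable can be made negative. Section~\ref{sec:removal} uses this to remove the discrete modes, and section~\ref{sec:optimal} computes the optimal rate. A summary and conclusions follow in sections~\ref{sec:summary} and~\ref{sec:conclusion}. The appendix proves two limitations, on the initial transient and on single-peaked jump distributions.

\section{The setup: Master equation with time-dependent jumps}
\label{sec:setup}

\subsection{The Metropolis rule}

Let $p$ be a probability density on $\R^d$, and write $p=e^{-U}$ on $\Omega=\{p>0\}$. A \emph{jump law} is a probability measure $w$ on $\R^d$ invariant under $\eta\mapsto-\eta$. A \emph{schedule} is a deterministic sequence $w_1,w_2,\dots$ of jump laws. At step $n$ the walker at $x$ draws an independent jump $\eta$ from $w_n$. It moves to $x+\eta$ with probability $\alpha(x,x+\eta)$, where $\alpha(x,y)=\min(1,p(y)/p(x))$, and otherwise stays at $x$.

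If its density at time $n$ is $f_np$, the Master equation reads $f_n=M_{w_n}f_{n-1}$, with
\begin{equation}
M_wf(x)=R_w(x)f(x)+\int\alpha(x,x+\eta)f(x+\eta)\,w(d\eta),
\qquad R_w(x)=1-\int\alpha(x,x+\eta)\,w(d\eta).
\label{eq:master}
\end{equation}
On the real space $L^2(p)$, the operator $M_w$ is a self-adjoint contraction. It depends affinely on $w$, fixes the constants, and satisfies
\begin{equation}
\langle f,M_wf\rangle=\langle f,f\rangle-\frac12\iint\min\big(p(x),p(x+\eta)\big)\,[f(x+\eta)-f(x)]^2\,dx\,w(d\eta).
\label{eq:form}
\end{equation}

A \emph{block} of length $m$ is a sequence of $m$ jump laws; we use the same name for its operator $B=M_{w_m}\cdots M_{w_1}$. Reversing the sequence gives the adjoint $B^*$. We denote by $\W_a$ the convex set of jump laws with a bounded density supported in $\{|\eta|\le a\}$.

\subsection{The convergence rate and the rejection bound}

Let $H_0\subset L^2(p)$ be the subspace of functions with mean zero. Norms of blocks are taken on $H_0$. The convergence factor of a schedule is
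\begin{equation}
\Lambda=\limsup_{n\to\infty}\|T_n\|^{1/n},\qquad T_n=M_{w_n}\cdots M_{w_1}.
\end{equation}
It controls all square-integrable initial conditions and observables simultaneously. For a constant schedule, it is the spectral radius of $M_w$ on $H_0$.

The bound $\Lambda\ge1/2$ of \cite{Box} extends to every target density and every schedule. For a set $A$ with $p(A)>0$, testing $T_n$ on $1_A-p(A)$ gives
\begin{equation}
\|T_n\|\ \ge\ \mathrm{Prob}(x_n\in A\mid x_0\in A)-p(A),\qquad x_0\sim p.
\label{eq:set}
\end{equation}
Take a half-space $A=\{x:x\cdot e_1>t\}$. With probability at least $2^{-n}$, all $n$ attempted jumps have $\eta\cdot e_1\ge0$, and the walker then stays in $A$. Since $p(A)$ can be arbitrarily small,
\begin{equation}
\|T_n\|\ge2^{-n}.
\label{eq:half}
\end{equation}

The continuum is measured by the \emph{essential norm} $\|B\|_\ess$, the distance from $B$ to the compact operators. If $B$ is self-adjoint, its spectrum of modulus larger than $\|B\|_\ess$ consists of isolated eigenvalues of finite multiplicity. These are the discrete modes.

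Suppose that $\Omega$ is bounded and $w\in\W_a$. After conjugation by $\sqrt p$, the integral term in \eqref{eq:master} has a kernel bounded by $\|w\|_\infty$ on $\Omega\times\Omega$, so it is compact. For a block made of such laws, it follows that
\begin{equation}
\|M_{w_m}\cdots M_{w_1}\|_\ess=\esssup_{x\in\Omega}\prod_{k=1}^mR_{w_k}(x).
\label{eq:ess}
\end{equation}
For $m=1$, this is the top of the singular continuum of \cite{MC2022,Box}.

\subsection{Statement of the results}

We call the target \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(H1)] $\Omega$ is either $\R^d$ or a bounded connected open set.
\item[(H2)] $\int e^{c|x|}p(x)\,dx<\infty$ for some $c>0$.
\item[(H3)] For some $C,\beta>0$ and all $0<h\le1$,
\[
\omega(h):=\int_{\R^d}\ \osc_{|y-x|<h}p(y)\,dx\le Ch^\beta ,
\]
where $\osc=\sup-\inf$.
\end{itemize}
Condition (H3) allows jumps of $p$ across walls. It implies that $p$ is bounded: integrate $p(x)\le p(y)+\osc_{|z-y|<1}p(z)$ over $|y-x|<1$.

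\begin{theorem}[Removal of the discrete modes]
\label{th:removal}
Let $p$ be admissible, let $w$ be any jump law, and let $a>0$.
\begin{itemize}
\item[(i)] For every $\rho>\|M_w\|_\ess$ and $\varepsilon>0$, there is a periodic schedule with $\Lambda\le\rho$ that uses $w$ for a fraction at least $1-\varepsilon$ of its steps.
\item[(ii)] There is a schedule with $\Lambda\le\|M_w\|_\ess$ that uses $w$ outside a set of times of density zero.
\end{itemize}
In both cases the remaining steps use laws in $\W_a$.
\end{theorem}

\begin{theorem}[Formula for the optimal rate]
\label{th:formula}
Let $p$ be admissible and $a>0$. The minimum of $\Lambda$ over schedules with laws in $\W_a$ is attained, and equals
\begin{equation}
\Lambda_a:=\inf_{m\ge1}\ \inf_{w_1,\dots,w_m\in\W_a}\|M_{w_m}\cdots M_{w_1}\|_\ess^{1/m}.
\label{eq:formula}
\end{equation}
Periodic schedules come arbitrarily close to $\Lambda_a$. If $\Omega$ is bounded, Eq.~\eqref{eq:ess} expresses $\Lambda_a$ in terms of rejection probabilities alone.
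\end{theorem}

\begin{theorem}[The value $1/2$]
\label{th:half}
Let $d\ge1$, and assume one of the following.
\begin{itemize}
\item[(A)] $\Omega$ is a bounded connected open set with $C^1$ boundary, and $U$ is H\"older continuous on $\overline\Omega$.
\item[(B)] $\Omega=\R^d$, $U$ is $C^1$, and as $|x|\to\infty$,
\[
\frac{U(x)}{|x|}\to\infty,\qquad|\nabla U(x)|\to\infty,\qquad
\sup_{|y-x|\le1}|\nabla U(y)-\nabla U(x)|=o(|\nabla U(x)|).
\]
\end{itemize}
Then $p$ is admissible and $\Lambda_a=1/2$ for every $a>0$. Moreover, for each $\rho>1/2$ there are a periodic schedule with laws in $\W_a$ and a constant $C$ such that
\begin{equation}
\big\|\mathrm{Law}(x_n\mid x_0=x)-p\big\|_{\rm TV}\le\frac{C\rho^n}{p(x)}
\qquad\text{for all }x\in\Omega,\ n\ge0.
\label{eq:tv}
\end{equation}
\end{theorem}

Class (B) contains all nondegenerate Gaussians, the potentials $|x|^s$ with $s>1$, and the double wells $b(x^2-1)^2$ for any $b>0$. By \eqref{eq:half}, longer or singular jumps cannot improve on $1/2$.

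\section{Reversing the sign of a relaxation mode}
\label{sec:sign}

Throughout this section and the next, $p$ is admissible and $a>0$ is fixed. Given $v\in H_0$ with $v\ne0$, we look for a self-adjoint block $Q$ such that $\langle v,Qv\rangle<0$. One step is not enough in general: Fill and Janson \cite{FJ} proved that the one-step autocorrelation of a linear observable is positive. We will first apply many jumps on a fine lattice, which leaves a small periodic remnant of $v$. One further step then flips the sign of a harmonic of this remnant.

\subsection{Folding onto a lattice}

Let $\Gamma=hO\mathbb Z^d$, where $h>0$ and $O$ is an orthogonal matrix. Its cell is $\mathcal C=hO[-\frac12,\frac12)^d$. Let $\nu$ be the uniform law on the finite set $\{\gamma\in\Gamma:|\gamma|<a/2\}$. Let $\Pi_\Gamma$ be the orthogonal projection of $L^2(p)$ onto the $\Gamma$-periodic functions.

\begin{lemma}
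\label{lem:lattice}
For all sufficiently small $h$ and all $O$, $M_\nu^N\to\Pi_\Gamma$ strongly as $N\to\infty$.
\end{lemma}

\begin{proof}
Since $\nu$ has an atom at $0$, the spectrum of $M_\nu$ stays away from $-1$. Its powers therefore converge strongly to the projection onto its fixed space. By \eqref{eq:form}, $f$ is fixed exactly when $f(x+\gamma)=f(x)$ for every $\gamma$ in the support of $\nu$ and almost every $x$ with $x,x+\gamma\in\Omega$. It thus suffices to show that each set $(x+\Gamma)\cap\Omega$ is connected by steps shorter than $a/2$.

For $\Omega=\R^d$, this holds when $h<a/2$. If $\Omega$ is bounded, cover it by finitely many open balls of radius $a/8$ with centers $y_j\in\Omega$. Choose $r<a/8$ so that the balls of radius $r$ about the $y_j$ lie in $\Omega$. If $\sqrt d\,h<r$, each small ball contains a point $x_j$ of the coset $x+\Gamma$. Every point of $\Omega$ is within $a/4$ of some $x_j$, and $|x_i-x_j|<a/2$ whenever the corresponding covering balls meet. The intersection graph of the covering balls is connected because $\Omega$ is connected.
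\end{proof}

We give the torus $\R^d/\Gamma$ its uniform probability measure, with $L^2$ norm $|\cdot|_2$. For an integrable function $F$, define the folded function
\[
\overline F(\theta)=h^d\sum_{\gamma\in\Gamma}F(\theta+\gamma).
\]
For periodic $u$, the integral $\int Fu\,dx$ equals the torus average of $\overline Fu$.

Put $\kappa=\omega(2\sqrt d\,h)$. If $\eta\in\mathcal C$ and $y\in x+\mathcal C$, then both $x$ and $x+\eta$ are at distance less than $2\sqrt d\,h$ from $y$. Averaging over $y$ and summing over cells gives
\[
h^d\sum_{\gamma\in\Gamma}|p(\theta+\gamma+\eta)-p(\theta+\gamma)|\le\kappa
\qquad\text{for all }\theta\text{ and all }\eta\in\mathcal C .
\]
Averaging this over $\eta\in\mathcal C$ yields the first bound below. The second then follows from $\min(s,t)\ge s-|s-t|$:
\begin{equation}
|\overline p-1|\le\kappa,\qquad
\overline{\min(p,p(\cdot+\eta))}\ge1-2\kappa\quad(\eta\in\mathcal C).
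\label{eq:flat}
\end{equation}
Seen on the torus, the target is therefore almost flat.

Set $t=2\pi/h$ and introduce the jump law
\begin{equation}
w_\Gamma(d\eta)=h^{-d}\,\big[1-\cos(t\,Oe_1\cdot\eta)\big]\,1_{\mathcal C}(\eta)\,d\eta .
\label{eq:probe}
\end{equation}
Its Fourier transform at the dual lattice point $tOk$, $k\in\mathbb Z^d$, is $1$ for $k=0$, is $-1/2$ for $k=\pm e_1$, and vanishes otherwise. Finally, let
\[
G(\xi)=\Big|\int v(x)p(x)e^{-i\xi\cdot x}dx\Big|^2 .
\]

\begin{lemma}
\label{lem:probe}
If $\kappa\le1/2$, then $u=\Pi_\Gamma v$ satisfies
\begin{equation}
\langle u,M_{w_\Gamma}u\rangle\le-\frac12\,G(tOe_1)+24\kappa\sum_{k\ne0}G(tOk).
\label{eq:negative}
\end{equation}
\end{lemma}

\begin{proof}
Let $q=\overline{vp}$. By Cauchy--Schwarz, $q^2\le\overline p\;\overline{v^2p}$, so $q$ is square integrable on the torus. Testing against periodic functions shows that $u=q/\overline p$. The Fourier coefficients of $q$ satisfy $\hat q_0=0$ and $|\hat q_k|^2=G(tOk)$. Hence $|q|_2^2$ is the sum in \eqref{eq:negative}.

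The Fourier coefficients of $w_\Gamma$ give
\[
D:=\frac12\int|u(\cdot+\eta)-u|_2^2\,w_\Gamma(d\eta)=|u|_2^2-\hat u_0^2+|\hat u_{e_1}|^2\le2|u|_2^2 .
\]
Folding \eqref{eq:form} and using \eqref{eq:flat}, we obtain
\[
\langle u,M_{w_\Gamma}u\rangle\le(1+\kappa)|u|_2^2-(1-2\kappa)D
\le\hat u_0^2-|\hat u_{e_1}|^2+5\kappa|u|_2^2 .
\]
Now $|q-u|_2\le\kappa|u|_2$. It follows that
\[
\hat u_0^2\le\kappa^2|u|_2^2,\qquad
|\hat u_{e_1}|^2\ge\tfrac12|\hat q_{e_1}|^2-\kappa^2|u|_2^2,\qquad
|u|_2\le2|q|_2 .
\]
Since $5\kappa+2\kappa^2\le6\kappa$, this proves \eqref{eq:negative}.
\end{proof}

\subsection{Choice of the lattice}

We need a lattice for which the first harmonic carries enough of the remnant. No smoothness of $v$ is available, so we average over sizes and orientations.

\begin{lemma}
\label{lem:choice}
There are lattices with arbitrarily small $h$ for which the right-hand side of \eqref{eq:negative} is strictly negative.
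\end{lemma}

\begin{proof}
Suppose not. By (H3), for all large $t$ and all $O$,
\begin{equation}
G(tOe_1)\le C_1t^{-\beta}\sum_{k\ne0}G(tOk).
\label{eq:contra}
\end{equation}
Let $g(s)$ be $s^d$ times the average of $G$ over the sphere of radius $s$. Since $p$ is bounded, $vp\in L^2(dx)$, and $G$ is integrable. Thus $I(L)=\int_L^\infty g(s)\,ds/s$ is finite. Averaging \eqref{eq:contra} over $O$ gives
\[
g(t)\le C_1t^{-\beta}\sum_{k\ne0}|k|^{-d}g(|k|t).
\]
Integrate against $dt/t$ over $t>L$, with $L$ large, and substitute $s=|k|t$ in each term:
\[
I(L)\le C_1\int_L^\infty g(s)\,s^{-\beta}\sum_{0<|k|<s/L}|k|^{\beta-d}\ \frac{ds}{s}\le C_2L^{-\beta}I(L).
\]
The constant $C_2$ does not depend on $L$, so $I(L)=0$ for large $L$. The Fourier transform of $vp$ then vanishes outside a ball. By (H2) and Cauchy--Schwarz, $\int|v|p\,e^{c|x|/2}dx<\infty$, so this Fourier transform is real analytic. It must vanish everywhere, which contradicts $v\ne0$.
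\end{proof}

\subsection{A block with a vanishing determinant}

The lattice law $\nu$ has no density, but it can be smoothed. Let $\varphi_\delta$ be the uniform law on the ball of radius $\delta$. For every jump law $w$,
\begin{equation}
M_{w*\varphi_\delta}\to M_w\quad\text{strongly as }\delta\to0.
\label{eq:smooth}
\end{equation}
To see this, write $M_w=\int M_{[\eta]}\,w(d\eta)$, where $[\eta]$ is the uniform law on $\{\eta,-\eta\}$. In terms of $\psi=f\sqrt p$, extended by zero outside $\Omega$, the operator $M_{[\eta]}$ acts as
\[
\psi(x)\mapsto\psi(x)+\frac12\sum_\pm\Big[\min(r_\pm^{1/2},r_\pm^{-1/2})\,\psi(x\pm\eta)-\min(1,r_\pm)\,\psi(x)\Big],
\qquad r_\pm=\frac{p(x\pm\eta)}{p(x)} .
\]
The coefficients are bounded continuous functions of $r_\pm\in[0,\infty)$. Translations are continuous in $L^1$ and in $L^2$, so $\eta\mapsto M_{[\eta]}$ is strongly continuous. Dominated convergence gives \eqref{eq:smooth}.

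\begin{proposition}
\label{prop:det}
Let $v_1,\dots,v_k$ be orthonormal in $H_0$. There is a self-adjoint block $Q$ with laws in $\W_a$ such that
\[
\det\big(\langle v_i,Qv_j\rangle\big)_{1\le i,j\le k}=0 .
\]
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:probe} and~\ref{lem:choice} to $v=v_1$, with $h$ so small that $\kappa\le1/2$, $w_\Gamma\in\W_a$, and Lemma~\ref{lem:lattice} applies. For large $N$, we get $\langle M_\nu^Nv_1,M_{w_\Gamma}M_\nu^Nv_1\rangle<0$. Fix such an $N$. By \eqref{eq:smooth}, for small $\delta<a/2$ the block $X=M_{\nu*\varphi_\delta}^N$ satisfies
\begin{equation}
\langle Xv_1,M_{w_\Gamma}Xv_1\rangle<0 .
\label{eq:flip}
\end{equation}

If the vectors $Xv_i$ are linearly dependent, take $Q=XM_{w_\Gamma}X$. Otherwise their Gram matrix is positive definite. Since $M_{\varphi_{\delta'}}\to I$ strongly, the matrix $\langle Xv_i,M_{\varphi_{\delta'}}Xv_j\rangle$ is also positive definite for some $\delta'<a$. For $0\le s\le1$, set
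\[
Q_s=X\,M_{(1-s)\varphi_{\delta'}+s\,w_\Gamma}\,X .
\]
The matrix $\langle v_i,Q_sv_j\rangle$ is symmetric and continuous in $s$. Its lowest eigenvalue is positive at $s=0$, and negative at $s=1$ by \eqref{eq:flip}. It therefore vanishes at some intermediate $s$.
\end{proof}

\section{Removal of the discrete modes}
\label{sec:removal}

\subsection{Exchanging two modes}

The mechanism is easiest to see when $M_w$ has a simple leading mode $v_1$. Let $s_1$ be the modulus of its eigenvalue, and let $s_2<s_1$ be the norm of $M_w$ on the orthogonal complement. Choose $Q$ with $\langle v_1,Qv_1\rangle=0$. In the product $M_w^NQM_w^N$, no component can follow $v_1$ during both halves, so the norm is at most $2(s_1s_2)^N$. The length of $Q$ does not depend on $N$. The factor per step thus improves from $s_1$ to nearly $\sqrt{s_1s_2}$, for all initial conditions.

To iterate this, we follow \cite{BV} and use exterior powers. For a bounded operator $B$ on $H_0$, put $\sigma_k(B)=\|\wedge^kB\|$ and $\sigma_0(B)=1$. These quantities are submultiplicative, and are at most $1$ for contractions. If $B$ is self-adjoint, let $s_1\ge s_2\ge\cdots$ be the min--max values of $|B|$. They are its eigenvalues above $\|B\|_\ess$, counted with multiplicity, followed by repetitions of $\|B\|_\ess$ if there are only finitely many. The spectral theorem gives the standard relations
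\begin{equation}
\sigma_k(B)=s_1\cdots s_k,\qquad\lim_{k\to\infty}\sigma_k(B)^{1/k}=\|B\|_\ess .
\label{eq:sigma}
\end{equation}

\begin{lemma}
\label{lem:exchange}
Let $B$ be a self-adjoint block and $k\ge1$. There is a self-adjoint block $Q$, possibly empty, with laws in $\W_a$, such that for all $N\ge1$ and $j\ge1$,
\begin{equation}
\sigma_j(B^NQB^N)\le\sigma_j(B)^{2N},\qquad
\sigma_k(B^NQB^N)\le2\,\big[\sigma_{k-1}(B)\,\sigma_{k+1}(B)\big]^N .
\label{eq:exchange}
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds for any block $Q$. If $s_k=s_{k+1}$, then $\sigma_k(B)^2=\sigma_{k-1}(B)\sigma_{k+1}(B)$, and the second holds with $Q=I$.

Assume $s_k>s_{k+1}$. Then $B$ has orthonormal eigenvectors $v_1,\dots,v_k$ whose eigenvalues have moduli $s_1,\dots,s_k$. Let $V$ be their span; the norm of $B$ on $V^\perp$ is $s_{k+1}$. Take $Q$ from Proposition~\ref{prop:det}.

Let $E$ be the orthogonal projection onto $v_1\wedge\dots\wedge v_k$. It commutes with $\wedge^kB$. Its kernel is $\bigoplus_{i=1}^k(\wedge^{k-i}V)\otimes(\wedge^iV^\perp)$, on which $\wedge^kB$ has norm at most $\sigma_{k-1}(B)s_{k+1}$. Write $S=(\wedge^kB)^N$ and $Z=\wedge^kQ$. The vanishing determinant means that $EZE=0$, and therefore
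\[
SZS=SEZ(I-E)S+S(I-E)ZS .
\]
Each term has norm at most $\sigma_k(B)^N[\sigma_{k-1}(B)s_{k+1}]^N=[\sigma_{k-1}(B)\sigma_{k+1}(B)]^N$.
\end{proof}

\subsection{Reaching the continuum}

\begin{proposition}
\label{prop:main}
Let $B_0$ be a self-adjoint block of length $m_0$, let $\rho>\|B_0\|_\ess^{1/m_0}$, and let $\varepsilon>0$. There is a block $B$, of some length $m$, with $\|B\|\le\rho^m$. It consists of copies of $B_0$ and of at most $\varepsilon m$ inserted steps with laws in $\W_a$.
\end{proposition}

\begin{proof}
We may assume $\rho<1$. Choose $\rho_0$ with $\|B_0\|_\ess^{1/m_0}<\rho_0<\rho$. By \eqref{eq:sigma}, there is $K\ge2$ such that $\sigma_K(B_0)\le\rho_0^{m_0K}$.

Call $y=(y_1,\dots,y_K)\in\R^K$ \emph{achievable} if, for every $\delta>0$, there is a self-adjoint block $B$ of some length $m\ge1$, made of copies of $B_0$ and at most $\delta m$ inserted steps from $\W_a$, such that
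\[
\sigma_j(B)\le e^{m(y_j+\delta)}\qquad(1\le j\le K).
\]
The achievable vectors form a closed set. The block $B_0$ shows that this set contains $(0,\dots,0,K\log\rho_0)$. We put $y_0=0$.

We claim that if $y$ is achievable and $1\le k<K$, then so is the vector $y'$ obtained by replacing $y_k$ with $(y_{k-1}+y_{k+1})/2$. Take $B$ as above and $Q$, of length $\ell$, from Lemma~\ref{lem:exchange}. The block $B'=B^NQB^N$ is self-adjoint and has length $m'=2Nm+\ell$. By \eqref{eq:exchange},
\[
\sigma_j(B')\le2\,e^{2Nm(y'_j+\delta)}\qquad(1\le j\le K).
\]
For large $N$, this is at most $e^{m'(y_j'+2\delta)}$, and the number of inserted steps is at most $2N\delta m+\ell\le2\delta m'$. This proves the claim.

Consider now the achievable vectors with $y_K=K\log\rho_0$ and $j\log\rho_0\le y_j\le0$ for all $j$. They form a nonempty compact set, which each replacement $y\mapsto y'$ preserves. Let $y$ minimize $y_1+\dots+y_K$ on this set. Then
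\[
y_k\le\tfrac12(y_{k-1}+y_{k+1})\qquad(1\le k<K).
\]
The sequence $y_0,\dots,y_K$ is thus convex, and $y_1\le y_K/K=\log\rho_0$. Since $\sigma_1(B)=\|B\|$, it remains to take $\delta\le\min(\varepsilon,\log(\rho/\rho_0))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:removal}]
For (i), apply Proposition~\ref{prop:main} with $B_0=M_w$ and repeat the resulting block periodically.

For (ii), take blocks $B_j$ of length $m_j$ with $\|B_j\|\le\rho_j^{m_j}$, where $\rho_j\downarrow\|M_w\|_\ess$ and the fraction of inserted steps tends to zero. In stage $j$, repeat $B_j$ until at least $jm_{j+1}$ steps have been used, and then pass to stage $j+1$. At a time $n$ in stage $j+1$, the unfinished block has length at most $m_{j+1}\le n/j$. Multiplying the norms of the completed blocks gives $\Lambda\le\lim_j\rho_j$. The same count shows that the inserted steps have density zero.
\end{proof}

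\begin{proof}[Proof of Theorem~\ref{th:formula}]
Any schedule with laws in $\W_a$ has $\|T_n\|\ge\|T_n\|_\ess\ge\Lambda_a^n$.

Conversely, let $\rho>\Lambda_a$. There is a block $A$ with laws in $\W_a$, of length $m$, such that $\|A\|_\ess<\rho^m$. The block $B_0=A^*A$ is self-adjoint, has length $2m$, and satisfies $\|B_0\|_\ess<\rho^{2m}$. Proposition~\ref{prop:main} gives a periodic schedule with $\Lambda\le\rho$. Concatenating such blocks as in the preceding proof, with $\rho_j\downarrow\Lambda_a$, gives a schedule that attains $\Lambda_a$.
\end{proof}

\section{The optimal rate in boxes and confining potentials}
\label{sec:optimal}

The first three subsections prove Theorem~\ref{th:half}. By Theorem~\ref{th:formula} and \eqref{eq:half}, the identity $\Lambda_a=1/2$ follows once we check admissibility and show that short uniform jumps satisfy
\begin{equation}
\limsup_{\delta\to0}\|M_{\varphi_\delta}\|_\ess\le\frac12 .
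\label{eq:short}
\end{equation}

\subsection{Smooth boxes}

In case (A), conditions (H1) and (H2) are immediate. The points within $h$ of $\partial\Omega$ occupy a volume $O(h)$, and $p$ is H\"older continuous on $\Omega$. This gives (H3).

Since the boundary is compact and $C^1$, a ball of radius $\delta$ centered in $\Omega$ has a fraction at least $1/2-o(1)$ of its volume in $\Omega$, uniformly in the center. A jump of length at most $\delta$ that lands in $\Omega$ is accepted with probability $1-o(1)$. Thus $\sup R_{\varphi_\delta}\le1/2+o(1)$, and \eqref{eq:ess} gives \eqref{eq:short}.

\subsection{Confining potentials}

In case (B), conditions (H1) and (H2) are again immediate. For large $|x|$ and $|y-x|\le1$, we have $|\nabla U(y)|\le2|\nabla U(x)|$, so $|\nabla U|$ grows at most exponentially. Since $U$ is superlinear, $\sup_{|y-x|\le1}|\nabla p(y)|$ is integrable in $x$. This gives (H3) with $\beta=1$.

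For large $|x|$, let $e(x)=\nabla U(x)/|\nabla U(x)|$. The hypothesis provides a function $\epsilon(x)$, tending to zero at infinity, such that
\begin{equation}
\Big|\frac{U(x+\eta)-U(x)}{|\nabla U(x)|}-e(x)\cdot\eta\Big|\le\epsilon(x)\,|\eta|\qquad(|\eta|\le1).
\label{eq:taylor}
\end{equation}
Every such jump with $e(x)\cdot\eta<-\epsilon(x)|\eta|$ goes downhill and is accepted. Given $\varepsilon>0$, we therefore have $R_{\varphi_\delta}\le1/2+\varepsilon$ outside a ball that does not depend on $\delta\le1$. Inside this ball, $R_{\varphi_\delta}\to0$ uniformly as $\delta\to0$.

It remains to check that the integral part of $M_{\varphi_\delta}$ is compact for fixed $\delta\le1$. After conjugation by $\sqrt p$, its kernel on $L^2(dx)$ is
\[
k(x,y)=\varphi_\delta(y-x)\,e^{-|U(x)-U(y)|/2}.
\]
By \eqref{eq:taylor}, $|U(x+\eta)-U(x)|\to\infty$ as $|x|\to\infty$, uniformly for $|\eta|\le1$ outside any fixed slab $|e(x)\cdot\eta|\le\varepsilon$. Hence $\int k(x,y)\,dy\to0$. The part of the kernel with $|x|\le L$ is Hilbert--Schmidt. By the Schur test, the rest has norm at most $(\sup_{|x|>L}\int k(x,y)\,dy)^{1/2}$, which tends to zero as $L\to\infty$. This proves compactness, and hence \eqref{eq:short}.

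\subsection{Relaxation from a point}

Let $1/2<\rho_0<\min(\rho,1)$. By \eqref{eq:short} and Proposition~\ref{prop:main}, there is a block with laws in $\W_a$, of length $m$, whose norm is at most $\rho_0^m$. Repeat it periodically. Any $j$ consecutive steps then have norm at most $\rho_0^{j-2m}$.

The probability that the walker has not moved from $x$ after $n$ steps is $D_n(x)=\prod_{k\le n}R_{w_k}(x)$. It is continuous on $\Omega$, by dominated convergence. Applying \eqref{eq:set} to small balls around $x$ gives $D_n(x)\le\|T_n\|\le\rho_0^{n-2m}$.

We split according to the time $i$ of the first accepted move:
\[
\mathrm{Law}(x_n\mid x_0=x)-p=D_n(x)(\delta_x-p)+\sum_{i=1}^nD_{i-1}(x)\,\big[M_{w_n}\cdots M_{w_{i+1}}(g_i-\langle g_i,1\rangle)\big]\,p .
\]
Here $g_i(y)=w_i(y-x)\alpha(x,y)/p(y)$ is bounded by $\|w_i\|_\infty/p(x)$. The total variation distance is thus at most $C(1+n/p(x))\rho_0^n$. Since $p$ is bounded and $\rho_0<\rho$, Eq.~\eqref{eq:tv} follows. \qed

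\subsection{Boxes with corners}

The smoothness of the boundary matters. For the uniform target on the cube $(-1,1)^d$, Theorem~\ref{th:formula} gives, for every $a>0$,
\begin{equation}
\Lambda_a=2^{-2^{1-d}} .
\label{eq:cube}
\end{equation}
This value refers to jump laws with a density, as in the definition of $\W_a$.

For the lower bound, note that $R_w$ extends continuously to the closed cube when $w\in\W_a$. The jumps accepted at different corners lie in different orthants. The acceptance probabilities $A_c$ at the corners therefore satisfy $A_c\le1/2$ and $\sum_cA_c\le1$. Concavity gives $\log(1-A_c)\ge-2A_c\log2$, so $\prod_cR_w(c)\ge1/4$. For any block of length $m$, one of the $2^d$ corners then has $\prod_kR_{w_k}(c)\ge4^{-m/2^d}$.

For the upper bound, run through the $2^{d-1}$ pairs of opposite orthants. For each pair, use the uniform law on its intersection with a ball of radius $\min(a,1)$. At every point of the cube, all these jumps are accepted in at least one orthant. The product of the $2^{d-1}$ rejection probabilities is thus at most $1/2$, which proves \eqref{eq:cube}.

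\section{Summary of the optimal rates}
\label{sec:summary}

\textbf{The flat interval.} For the model of \cite{Box}, with $\Omega=(-1,1)$ and uniform jumps of range $a\le2$, the top of the continuum is $1/2$. The constant schedule reaches this value only at $a=2$. For any $a<2$, changing the jump law on a set of times of density zero gives $\Lambda=1/2$, still with jumps of length at most $a$.

\textbf{Smooth boxes and regular confining potentials.} In classes (A) and (B), the optimum is $1/2$ for any bound $a$ on the jump length. For comparison, summing \eqref{eq:form} over the coordinate functions shows that every constant schedule from $\W_a$ has $\Lambda\ge1-a^2/(2d)$ for the standard Gaussian in dimension $d$.

\textbf{General admissible targets.} The optimum over $\W_a$ is the essential-norm expression \eqref{eq:formula}. In a bounded box, it is determined by the probability that the walker has never moved. For the cube, it is given by \eqref{eq:cube}.

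\section{Conclusion}
\label{sec:conclusion}

The two contributions to Metropolis relaxation distinguished in \cite{MC2022,Box} respond very differently to time-dependent jumps. For admissible targets, the discrete modes can be removed from the asymptotic rate, even those that describe the crossing of a high barrier. The essential spectrum is the only obstruction that survives. For smooth boxes and regular confining potentials, it reduces to the fact that a symmetric jump points outwards half of the time.

These are existence results for the asymptotic rate, and they do not provide a practical sampler. The blocks are finely tuned to the target, and the proof gives no bound on their length. The appendix shows that a slow transient is unavoidable when all fixed laws of the allowed range are slow. It also shows that varying the amplitude of a single-peaked law is not enough. How the shortest period with $\Lambda\le1/2+\varepsilon$ grows with the dimension and with the barrier height remains open.

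\appendix
\section{Two limitations on time-dependent jumps}

The first limitation is a square-root bound, similar to the one known for lifted chains \cite{CLP}.

\begin{proposition}
For any target density and any schedule, let $\overline w=n^{-1}\sum_{k\le n}w_k$, and let $\gamma$ be the infimum of $\langle f,(I-M_{\overline w})f\rangle$ over unit vectors $f\in H_0$. Then
\[
\|T_n\|\ge1-n\sqrt{2\gamma}.
\]
\end{proposition}

\begin{proof}
A self-adjoint contraction satisfies $\|f-Mf\|^2\le2\langle f,(I-M)f\rangle$. By telescoping and Cauchy--Schwarz,
\[
\|f-T_nf\|\le\sum_{k=1}^n\|f-M_{w_k}f\|\le n\sqrt{2\langle f,(I-M_{\overline w})f\rangle}.
\]
Take the infimum over $f$.
\end{proof}

The second limitation explains why the proof uses laws with several peaks, such as the smoothed lattice law and \eqref{eq:probe}.

\begin{proposition}
Let $p$ be uniform on $(-1,1)$, and let $a<1/2$. If every law in a schedule belongs to $\W_a$ and has a density that is nonincreasing in $|\eta|$, then $\Lambda\ge1-4a^2$.
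\end{proposition}

\begin{proof}
Let $w$ be such a law, let $f=1_{(t,1)}$, and let $g(x)=\sin(\pi x/2)$. The function $M_wf$ equals $\int_t^1w(y-x)\,dy\le1/2$ for $x\le t$, and $1-\int_{-1}^tw(x-y)\,dy\ge1/2$ for $x>t$. It is therefore nondecreasing.

Put $b=1-|t|$. Then $2\langle f,g\rangle=(2/\pi)\cos(\pi t/2)\ge2b/\pi$, while
\[
2\langle f,(I-M_w)g\rangle=\iint_{-1<y<t<x<1}w(x-y)\,[g(x)-g(y)]\,dx\,dy .
\]
For a fixed difference $x-y\in(0,a]$, the allowed values of $x$ have measure at most $\min(a,b)$. Since $g'(s)\le\frac{\pi^2}4(1-|s|)$, the bracket is at most $\frac{\pi^2}4a(a+b)$. The positive differences carry half of the mass of $w$, and $\min(a,b)(a+b)\le2ab$. The integral is thus at most $\frac{\pi^2}4a^2b$. As $\pi^3/8<4$, we obtain
\[
\langle M_wf,g\rangle\ge(1-4a^2)\langle f,g\rangle .
\]

Every bounded nondecreasing function is a constant plus a positive superposition of such step functions. Hence $M_w$ preserves monotonicity, and the last inequality holds for all bounded nondecreasing $f$. Iterating from $f=g$ gives $\langle T_ng,g\rangle\ge(1-4a^2)^n\langle g,g\rangle$.
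\end{proof}

\end{document}
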